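# Approval-Based Committee Voting under Uncertainty: Approximation Thresholds and Exact Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aziz, Kagita, Rastegari and Suzuki proved that, in four models of uncertain approvals, it is NP-complete to decide whether some committee satisfies justified representation (JR) with probability one. We strengthen this to a gap theorem. Even when such a committee exists, it is NP-hard to exceed probability $1/s$ with $s$ possible profiles, or $2^{u^\varepsilon-u}$ with $u$ voters who have three-valued ballots, for all fixed $s\ge2$ and $0<\varepsilon<1$. Polynomial-time algorithms achieve $1/s$ and $2^{-u}$, and we prove analogous pairs of bounds in the other two models. For proportional and extended justified representation, the existence problem is $\Sigma_2^p$-complete, and the same gaps are $\Sigma_2^p$-hard. In the three models with independent voters, deciding whether a given probability can be reached is $\mathrm{NP}^{\mathrm{PP}}$-complete for all three axioms.

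**Keywords:** Approval preferences · Committee voting · Uncertainty · Hardness of approximation

## 1 Introduction

In approval-based committee (ABC) voting, $n$ voters each approve some of $m$ candidates, and $k$ candidates are elected. A basic fairness requirement is *justified representation* (JR): a group of $n/k$ voters who agree on a candidate must not be left entirely unrepresented. Proportional and extended justified representation (PJR and EJR) make larger demands for larger groups. When the ballots are known, all three can be met in polynomial time [2, 3, 4].

If the ballots are only estimated, a committee meets an axiom with some probability. Aziz, Kagita, Rastegari and Suzuki [1] studied this setting in the *Joint Probability*, *Lottery*, *Candidate-Probability* and *Three-Valued Approval* (3VA) models. Their main theorem is that ExistsNecJR, which asks for a committee that is JR with probability one, is NP-complete in each model. It follows that MaxJR, the problem of maximizing this probability, is NP-hard. For PJR and EJR they proved coNP-hardness. They left the approximability of MaxJR open.

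These results would still allow an efficient algorithm to come close to the optimum. We show that, unless P = NP, no efficient algorithm does essentially better in the worst case than betting on a single profile.

**Contributions.** Let $u$ be the number of voters whose ballots are uncertain.

- *Gap hardness.* Our main result (Theorem 1) is that it is NP-hard to distinguish optimum one from optimum at most the second row of Table 1. The first row is achievable in polynomial time (Theorem 3). For JR, the two rows agree exactly in the Joint Probability model, and up to a lower-order term in the exponent in the other models.
- *Unrestricted instances.* A randomized algorithm achieves probability $m^{-k}/2$ for all three axioms in every model. Exceeding $m^{-(1-\varepsilon)k}$ is NP-hard in the Lottery and Candidate-Probability models. So is exceeding $m^{-\eta k}$ in the 3VA model, for an absolute constant $\eta>0$ (Theorem 2).
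- *Exact complexity.* We replace the NP-hardness and coNP-hardness results of [1] for the maximization problems and for ExistsNecPJR/EJR by completeness results (Theorems 4 and 5). The existence problems remain hard with a single uncertain voter.

| | Joint Prob. ($s$ profiles) | Lottery ($\le s$ sets per voter) | Candidate Prob. (nonzero probabilities $\ge p$) | 3VA |
|---|---|---|---|---|
| Achievable JR probability (T. 3) | $1/s$ | $s^{-u}$ | $p^u$ | $2^{-u}$ |
| NP-hard to exceed (T. 1, C. 1) | $1/s$ | $2^{u^\varepsilon}s^{-u}$ | $2^{u^\varepsilon}p^u$ | $2^{u^\varepsilon-u}$ |
| ExistsNecPJR/EJR (T. 5) | $\Sigma_2^p$-c | $\Sigma_2^p$-c | $\Sigma_2^p$-c | $\Sigma_2^p$-c |
| MaxJR (T. 4) | NP-c [1] | $\mathrm{NP^{PP}}$-c | $\mathrm{NP^{PP}}$-c | $\mathrm{NP^{PP}}$-c |
| MaxPJR/EJR (T. 4, T. 5) | $\Sigma_2^p$-c | $\mathrm{NP^{PP}}$-c | $\mathrm{NP^{PP}}$-c | $\mathrm{NP^{PP}}$-c |

*Table 1. Summary of results. In the second row, $s\ge2$ and $p,\varepsilon\in(0,1)$ are fixed. The last two rows concern the threshold versions.*

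## 2 Related Work

JR and EJR are due to Aziz et al. [2], and PJR to Sánchez-Fernández et al. [3]. Lackner and Skowron [5] survey the area. Bredereck et al. [6] and Elkind et al. [7] studied sets of fewer than $k$ candidates that already provide JR.

The closest work is [1]. We keep the outline of its reductions, in which a deterministic election competes for seats with an uncertain gadget. The new element is a gadget with no intermediate behaviour: with enough seats it is satisfied with certainty, and with one seat fewer its probability collapses to essentially the trivial bound.

Imber et al. [8] introduced three-valued ballots to this setting and studied whether a given committee is possibly or necessarily JR. Aziz et al. [9] considered welfare maximization under uncertain approvals. For envy-free house allocation, Aziz et al. [10] proved a gap of $1$ versus $5/6$ in the Joint Probability model. Ai and Tao [11] showed that deciding whether a deterministic election admits a committee with *average* justified representation is $\Sigma_2^p$-complete. That axiom, unlike PJR and EJR, can be unsatisfiable without any uncertainty.

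We credit the standard devices used in our reductions where they appear.

## 3 Preliminaries

Write $[t]=\{1,\dots,t\}$. A *profile* gives each voter $i\in V$ an approval set $A_i\subseteq C$, where $|V|=n$ and $|C|=m$. A set $W\subseteq C$ *represents* $i$ if $A_i\cap W\ne\emptyset$.

**Definition 1.** At quota $q$, a group $S\subseteq V$ is *$\ell$-cohesive* if $|S|\ge\ell q$ and $|\bigcap_{i\in S}A_i|\ge\ell$. A set $W\subseteq C$ satisfies

- *JR* if it represents a member of every $1$-cohesive group;
- *PJR* if $|W\cap\bigcup_{i\in S}A_i|\ge\ell$ for every $\ell\geq1$ and every $\ell$-cohesive $S$;
- *EJR* if, for every $\ell\geq1$, every $\ell$-cohesive group contains a voter $i$ with $|A_i\cap W|\ge\ell$.

A *committee* is a set of $k\le m$ candidates, evaluated at quota $n/k$. Throughout, $\Phi$ denotes any one of the three axioms. EJR implies PJR, which implies JR, and the three coincide if there is no $2$-cohesive group. At a fixed quota, adding candidates to $W$ preserves each axiom.

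### 3.1 Uncertain Preference Models

We use the models of [1], with rational probabilities.

1. **Joint Probability:** a distribution over profiles is listed explicitly.
2. **Lottery:** each voter independently draws an approval set from an explicitly listed distribution.
3. **Candidate-Probability:** voter $i$ approves candidate $c$ with probability $p_{i,c}$, independently over all pairs.
4. **3VA:** the case of the previous model with all $p_{i,c}\in\{0,\frac12,1\}$.

A profile is *plausible* if it has positive probability. A voter is *uncertain* if her approval set differs between two plausible profiles, and $u$ is the number of such voters.

### 3.2 Computational Problems

Let $P_\Phi(W)$ be the probability that committee $W$ satisfies $\Phi$, and let $\mathrm{opt}_\Phi=\max_W P_\Phi(W)$.

- ExistsNec$\Phi$ asks whether $\mathrm{opt}_\Phi=1$.
- Max$\Phi$ asks for an optimal committee. Its *threshold version* asks whether $\mathrm{opt}_\Phi\ge\theta$ for a given rational $\theta$.
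- Gap$\Phi(\beta)$ asks to distinguish $\mathrm{opt}_\Phi=1$ from $\mathrm{opt}_\Phi\le\beta$.

## 4 Necessary JR

The arguments of this section apply to all three axioms, so we state them for $\Phi$. We start from a variant of the problem SizeJR of [1].

**Definition 2.** Size$\Phi$ asks, given a deterministic profile and an integer $r$ not exceeding the number of candidates, whether some set of at most $r$ candidates satisfies $\Phi$ at quota $1$.

**Lemma 1.** *Size$\Phi$ is NP-hard. Moreover, $W$ satisfies $\Phi$ at quota $1$ if and only if it satisfies $\Phi$ at integer quota $q$ after each voter is replaced by $q$ clones.*

*Proof.* Given a graph, let the vertices be candidates and the edges be voters who approve their endpoints. There is no $2$-cohesive group, so the sets satisfying $\Phi$ are exactly the vertex covers.

For the second claim, the clones of a violating group form a violating group. Conversely, a violating group of at least $\ell q$ clones comes from at least $\ell$ original voters, who have the same collection of approval sets. ∎

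**The gadget.** A *core* consists of $n_0$ voters, a candidate set $C_0$, an integer quota $q\ge2$ and a budget $r\le|C_0|$. Its preferences are deterministic in the Joint Probability model, and may be uncertain in the other models.

For a large integer $a$, add a set $X$ of $a$ voters and a set $Y$ of
$$g=(q-1)a+qr-n_0$$
voters, and put $k=a+r$. Then $n=qk$, so the quota of the combined instance is $q$.

Choose a family $\mathcal Q$ of $(q-1)$-subsets of $Y$ that covers $Y$. Let $d\le g$ be an integer such that every set of more than $d$ voters of $Y$ contains a member of $\mathcal Q$. The *gadget candidates* are the triples
$$(x,Q,\sigma)\in X\times\mathcal Q\times[M].$$
Candidate $(x,Q,\sigma)$ is certainly approved by $x$, possibly approved by the voters in $Q$, and approved by nobody else. Gadget voters approve no core candidate. The value of $M$ and the ballots of $Y$ depend on the model.

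- **Lottery.** Let $M=s$. Each $y\in Y$ independently draws a uniform label $\sigma_y\in[s]$. She approves $(x,Q,\sigma)$ exactly when $y\in Q$ and $\sigma=\sigma_y$.
- **Joint Probability.** The same, except that one uniform label is shared by all of $Y$.
- **Candidate-Probability.** Each $y\in Q$ approves $(x,Q,\sigma)$ with probability $p$. Let $M$ be the least positive integer with $|\mathcal Q|(1-p^{q-1})^M\le p^g$. Thus
$$M\le\big\lceil p^{1-q}\big(\ln|\mathcal Q|+g\ln(1/p)\big)\big\rceil.\tag{1}$$

Put $B(p,t)=2^{n_0+t}\binom gt p^{g-t}$ and
$$
\delta=\begin{cases}
1/s&\text{(Joint Probability, assuming } g>n_0+2d),\\
B(1/s,sd)&\text{(Lottery, assuming } sd\le g),\\
B(p,d)+p^g&\text{(Candidate-Probability).}
\end{cases}
$$

**Lemma 2.** *For $W_0\subseteq C_0$, let $\pi(W_0)$ be the probability that $W_0$ satisfies $\Phi$ in the core at quota $q$.*

*(a) If $|W_0|\le r$, some committee $W$ has $P_\Phi(W)\ge\pi(W_0)$.*

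*(b) Every committee $W$ has $P_\Phi(W)\le\pi(W\cap C_0)$.*

*(c) If $|W\cap C_0|>r$, then $P_\Phi(W)\le\delta$.*

*Proof.* Core voters and gadget voters never share a candidate. Hence $W$ satisfies $\Phi$ exactly when it does so in both parts. This gives (b).

For (a), add to $W_0$ one candidate $(x,Q,\sigma)$ for each $x\in X$, and fill the remaining seats arbitrarily. A gadget candidate has at most $q$ supporters. So a cohesive group in the gadget has the form $\{x\}\cup Q$ and is only $1$-cohesive. Its member $x$ is represented.

For (c), it suffices to bound $P_{\mathrm{JR}}(W)$. The committee contains at most $a-1$ gadget candidates, so some $x^*\in X$ is unrepresented in every plausible profile. Let $b_y$ be the number of candidates $(x,Q,\sigma)\in W$ with $y\in Q$. Then
$$\sum_{y\in Y}b_y\le(q-1)a\le g+n_0.\tag{2}$$

***Joint Probability model.*** Suppose that $W$ satisfies JR when the shared label is $\sigma$. Then at most $d$ voters of $Y$ are unrepresented. Otherwise they would contain some $Q\in\mathcal Q$, and $\{x^*\}\cup Q$ would be an unrepresented group approving $(x^*,Q,\sigma)$.

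The candidates of $W$ with label $\sigma$ therefore contribute at least $g-d$ to the sum in (2). If this happened for two labels, we would have $2(g-d)\le g+n_0$, contrary to assumption. So $P_{\mathrm{JR}}(W)\le1/s$.

***An estimate for the other models.*** Write $p=1/s$ in the Lottery model. In both remaining models, the voters of $Y$ are represented independently, and $y$ is represented with probability at most $pb_y$. Every integer $b\ge0$ satisfies $b\le2^{b-1}$. By (2), a fixed set $T\subseteq Y$ of size $g-t$ is entirely represented with probability at most
$$\prod_{y\in T}pb_y\le p^{g-t}\,2^{\sum_{y\in T}(b_y-1)}\le p^{g-t}\,2^{n_0+t}.$$
A union bound over $T$ gives
$$\Pr[\text{at most $t$ voters of $Y$ are unrepresented}]\le B(p,t).\tag{3}$$

***Lottery model.*** If more than $sd$ voters of $Y$ are unrepresented, then more than $d$ of them have the same label. These voters contain some $Q\in\mathcal Q$, and $\{x^*\}\cup Q$ violates JR. Apply (3) with $t=sd$.

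***Candidate-Probability model.*** For a fixed $Q$, the probability that no candidate $(x^*,Q,\sigma)$ is approved by all of $Q$ is $(1-p^{q-1})^M$. So, outside an event of probability at most $p^g$, all the groups $\{x^*\}\cup Q$ are $1$-cohesive. In that case JR requires that at most $d$ voters of $Y$ be unrepresented. Apply (3) with $t=d$. ∎

*Example.* Take $q=s=2$, $r=1$ and $a=12$ in the Lottery model, with $\mathcal Q$ the singletons. Let the core come from a graph with two edges, each cloned twice. Then $g=10$ and $k=13$. If the edges share a vertex, that vertex and one candidate for each $x\in X$ form a necessarily JR committee. If the edges are disjoint, the core takes two seats and some $x^*$ is left out. All ten voters of $Y$ must then be represented using eleven seats, and the best probability is $2^{-9}$.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$, an integer $s\ge2$ and a rational $p\in(0,1)$. Then Gap$\Phi(\beta)$ is NP-hard in each of the following cases:*

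1. *the Joint Probability model with $s$ equiprobable profiles, and $\beta=1/s$;*
2. *the Lottery model with $s$ equiprobable sets per uncertain voter, and $\beta=2^{u^\varepsilon}s^{-u}$;*
3. *the Candidate-Probability model with probabilities in $\{0,p,1\}$, and $\beta=2^{u^\varepsilon}p^u$. For $p=\frac12$ this is the 3VA model.*

*Hardness holds on instances in which $\beta<1$, $k$ divides $n$, and $u\ge(1-\varepsilon)n$.*

*Proof.* Let $q=\lceil2/\varepsilon\rceil\ge3$. Given an instance of Size$\Phi$, clone each voter $q$ times to obtain a deterministic core. Attach the gadget with
$$a=\max\{a_0,(4n_0)^{\lceil1/\varepsilon\rceil}\},$$
where $a_0$ is a sufficiently large constant depending on $\varepsilon$, $s$ and $p$. Let $\mathcal Q$ consist of all $(q-1)$-subsets of $Y$, and let $d=q-2$. Since $q$, $s$ and $p$ are constants, (1) shows that the construction takes polynomial time.

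The uncertain voters are those in $Y$, so $u=g\ge2a-n_0\ge a$. Also $n-u=n_0+a\le2a\le 2n/q\le\varepsilon n$. For large $a_0$, the assumptions in the definition of $\delta$ hold and $\beta<1$.

If the Size$\Phi$ instance is a YES instance, then $\mathrm{opt}_\Phi=1$ by Lemmas 1 and 2(a).

If it is a NO instance, a committee with at most $r$ core candidates has probability zero by Lemma 2(b). Every other committee has probability at most $\delta$ by Lemma 2(c). In case 1 we have $\delta=\beta$. In case 2 put $p=1/s$ and $t=sd$, and in case 3 put $t=d$. In both cases $t$ is a constant and $n_0\le u^\varepsilon/4$. Hence, for large $a_0$,
$$\delta\le2^{n_0+1}(2u/p)^t\,p^u\le2^{u^\varepsilon}p^u=\beta.\qquad∎$$

Letting the parameters of the gadget grow gives bounds in terms of $m$ and $k$.

**Theorem 2.** *For every fixed $\varepsilon\in(0,1)$, Gap$\Phi(m^{-(1-\varepsilon)k})$ is NP-hard in the Lottery and Candidate-Probability models. There is an absolute constant $\eta>0$ such that Gap$\Phi(m^{-\eta k})$ is NP-hard in the 3VA model.*

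*Proof.* Let $N$ bound the numbers of voters and candidates of the Size$\Phi$ instance. We may take $N$ larger than any given constant. We proceed as in Theorem 1, with $a=N^2$, and again $u=g$. It remains to choose the other parameters and bound $\delta$.

***Lottery and Candidate-Probability models.*** Take $q=2$, let $\mathcal Q$ be the singletons, and let $d=0$. Set $s=1/p=a^D$ for a constant positive integer $D$. Then $n_0\le2N$ and $k-2N\le u\le2a$. For large $N$, (1) gives $M\le a^{D+2}$, so $m\le a^{D+5}$. Since $k\ge N^2$,
$$\delta\le2^{2N+1}a^{-D(k-2N)}\le a^{-D(k-5N)}\le m^{-\frac{D}{D+5}\left(1-\frac5N\right)k}.$$
Choosing $D$ and then $N$ large enough proves the claim.

***3VA model.*** Take $p=\frac12$ and $q=\lceil\log_2N\rceil$, so $n_0\le qN$. For large $N$ we have $u\ge qk/2$ and $n_0+1\le u/8$. Partition $Y$ into blocks with sizes between $32q$ and $64q$, and let $\mathcal Q$ consist of all $(q-1)$-subsets of blocks.

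A set containing no member of $\mathcal Q$ has fewer than $q$ voters in each block, so we may take $d=\lfloor u/32\rfloor$. We have $|\mathcal Q|\le u2^{64q}$ and $2^q\le2N$. By (1), the construction is polynomial, and $m\le N^{D'}$ for an absolute constant $D'$. Using $\binom ud\le(32e)^{u/32}\le2^{u/4}$, we obtain
$$\delta\le2B(\tfrac12,d)\le2^{u/8+u/16+u/4-u}\le2^{-u/2}\le N^{-k/4}\le m^{-k/(4D')}.\qquad∎$$

Evaluating $P_{\mathrm{JR}}(W)$ is itself #P-hard in the 3VA model [1], so the passage from deciding to searching needs a short argument.

**Corollary 1.** *Consider any case of Theorem 1 or 2, with its bound $\beta$. Unless P = NP, no polynomial-time algorithm finds a committee with $P_\Phi(W)>\beta$ on all instances with $\mathrm{opt}_\Phi=1$ and $\beta<1$. Unless NP = RP, no randomized polynomial-time algorithm does so with probability at least $\frac12$.*

*Proof.* Run the algorithm, within its time bound, on the instance built from a graph. By Lemma 2(b) and (c), if $P_\Phi(W)>\beta\geq\delta$, then $W\cap C_0$ is a vertex cover of size at most $r$. This can be checked directly. ∎

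A large gap needs many uncertain voters in the models with independent voters and fixed $s$ or $p$, as Theorem 3 will show. Hardness of the existence problem needs only one.

**Proposition 1.** *In all four models, Size$\Phi$ reduces in polynomial time to ExistsNec$\Phi$ with $u=1$.*

*Proof.* Clone each voter twice, obtaining $n_0$ voters, and let $a=n_0+1$. Add candidates $c_1,\dots,c_a$ and voters $x_1,\dots,x_a$, where $x_j$ approves only $c_j$. Add $2r$ voters with empty ballots and one uncertain voter $y$. In the Joint Probability and Lottery models, $y$ approves a single uniformly random $c_j$. In the other models, she approves each $c_j$ with probability $\frac12$. Put $k=a+r$, so that $n=2k$.

If $c_j\notin W$, the pair $\{x_j,y\}$ violates JR when $y$ approves only $c_j$. If $W$ contains every $c_j$, no group of new voters violates $\Phi$. So a necessarily $\Phi$ committee exists exactly when $r$ candidates suffice for the cloned election. ∎

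## 5 MaxJR

We first give the algorithmic counterparts of Theorems 1 and 2. They are simple, and use the fact that an EJR committee for a known profile can be computed in polynomial time [4]. Part (c) adapts the greedy rules of [2, 3].

**Theorem 3.** *In polynomial time one can find a committee $W$ with*

*(a) $P_{\mathrm{EJR}}(W)\ge1/s$, in the Joint Probability model with $s$ profiles;*

*(b) $P_{\mathrm{EJR}}(W)\ge s^{-u}$, in the Lottery model with at most $s$ sets per voter;*

*(c) $P_{\mathrm{JR}}(W)\ge p^u$, in the Candidate-Probability model with all nonzero probabilities at least $p$. If $k$ divides $n$, then also $P_{\mathrm{PJR}}(W)\ge p^u$.*

*Moreover, in every model, an expected polynomial-time algorithm returns a committee with $P_{\mathrm{EJR}}(W)\ge m^{-k}/2$ with probability at least $\frac12$.*

*Proof.* For (a) and (b), compute an EJR committee for a most probable profile.

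For (c), let $q=\lceil n/k\rceil$ and start with $W=\emptyset$. While some $c\notin W$ has $q$ unassigned voters with $p_{i,c}>0$, add $c$ to $W$ and assign $q$ such voters to it. There are at most $k$ rounds. Each voter is assigned at most once, so with probability at least $p^u$ every assigned voter approves her candidate. Assume this happens.

Let $S$ be $\ell$-cohesive, where $\ell=1$ or $k$ divides $n$, so that $|S|\ge\ell q$. Suppose that the voters of $S$ together approve fewer than $\ell$ members of $W$. Then at most $(\ell-1)q$ of them are assigned, and one of their common candidates lies outside $W$. The procedure could have added that candidate, a contradiction. Filling $W$ up to size $k$ completes (c).

For the last claim, sample a profile and apply a fixed EJR algorithm. If $W$ is returned with probability $\rho_W$, then $P_{\mathrm{EJR}}(W)\ge\rho_W$. There are at most $m^k$ committees, so those with $\rho_W<m^{-k}/2$ have total probability at most $\frac12$. ∎

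We turn to exact maximization. The problem E-MajSat asks, for a Boolean formula $\varphi(\mathbf z,\mathbf w)$, whether some assignment to $\mathbf z$ makes more than half of the assignments to $\mathbf w$ satisfying. It is $\mathrm{NP^{PP}}$-complete [12].

The next reduction uses the usual conflict graph of a formula [13], and the standard device of replacing each node by many copies so that the largest independent sets dominate a count (see [14]). Independent sets are encoded by JR as in the #P-hardness proof of [1].

**Theorem 4.** *The threshold version of Max$\Phi$ is $\mathrm{NP^{PP}}$-complete in the Lottery, Candidate-Probability and 3VA models, even when $n=2k$.*

*Proof.* For membership, guess $W$. After clearing denominators, $P_\Phi(W)$ is the fraction of polynomial-length random seeds for which $W$ satisfies $\Phi$. Satisfaction of $\Phi$ is a coNP predicate, so the comparison with $\theta$ lies in $\mathrm{PP^{NP}}$. Toda [15] proved that $\mathrm{PP^{PH}}\subseteq\mathrm{P^{PP}}$, which gives membership.

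For hardness, take an E-MajSat instance and introduce one variable for each gate of $\varphi$. This yields a CNF formula $\psi$ with $\alpha$ clauses, each with at most three literals, in which the gate variables of a satisfying assignment are determined by $\mathbf z$ and $\mathbf w$. Adding tautological clauses ensures that every variable occurs. Let $\Gamma(\xi)$ count the satisfying assignments of $\psi$ that extend an assignment $\xi$ of $\mathbf z$. The question is whether $\Gamma(\xi)\ge K$ for some $\xi$, where $K=\lfloor2^{|\mathbf w|-1}\rfloor+1$.

A *node* is a clause together with an assignment to its variables that satisfies it. Two nodes *conflict* if they disagree on a variable. Let $\nu$ be the number of nodes, and put $L=\nu+1$ and $\lambda=2^L-1>2^\nu$. We build a core with quota $2$ and budget $r=|\mathbf z|+1$.

- There is a candidate $c^*$, and there are two voters who approve only $c^*$.
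- For each variable $z$ of $\mathbf z$, there are candidates $c_{z,0},c_{z,1}$ and two voters who approve exactly these. There are also voters $v_{z,0},v_{z,1}$, where $v_{z,b}$ approves $c_{z,1-b}$.
- Each node has $L$ voters, each of whom independently approves $c^*$ with probability $\frac12$.
- For every two voters belonging to conflicting nodes, a new candidate is approved by exactly these two. The same is done for $v_{z,b}$ and each voter of a node that sets $z=1-b$.

This core belongs to all three models. Only $c^*$ can have four or more supporters, so there is no $2$-cohesive group and the three axioms coincide.

A set of at most $r$ candidates with $\pi>0$ must contain $c^*$ and one candidate from each pair $\{c_{z,0},c_{z,1}\}$. It therefore has the form
$$W_\xi=\{c^*\}\cup\{c_{z,\xi(z)}:z\in\mathbf z\}.$$
The voters not represented by $W_\xi$ are the voters $v_{z,\xi(z)}$ and the node voters who do not approve $c^*$. Call a node *active* if it has an unrepresented voter. Only the candidates in the last item of the construction can have two unrepresented supporters. So $W_\xi$ satisfies JR exactly when the active nodes agree with $\xi$ and are pairwise non-conflicting. Call such a set of nodes *admissible*.

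A node is active in $\lambda$ of its $2^L$ equally likely outcomes. Hence
$$\pi(W_\xi)=2^{-L\nu}\sum_{I\text{ admissible}}\lambda^{|I|}.$$
An admissible set contains at most one node per clause, and those of size $\alpha$ correspond bijectively to the assignments counted by $\Gamma(\xi)$. The smaller sets contribute at most $2^\nu\lambda^{\alpha-1}<\lambda^\alpha$ to the sum. With $\theta=K\lambda^\alpha2^{-L\nu}$, it follows that $\pi(W_\xi)\ge\theta$ if and only if $\Gamma(\xi)\ge K$.

Attach the gadget with $s=2$ or $p=\frac12$, with $\mathcal Q$ the singletons and $d=0$. Choose a polynomially bounded $a$ such that $g>n_0+1+L\nu$. Then $\delta\le2^{n_0+1-g}<\theta$. By Lemma 2, $\mathrm{opt}_\Phi\ge\theta$ if and only if $\pi(W_\xi)\ge\theta$ for some $\xi$. ∎

## 6 Results for PJR and EJR

The reductions of Section 4 accept any instance of Size$\Phi$, so stronger hardness for that problem carries over to them.

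We reduce from Clique Node Deletion: given a graph $G=(U,E)$ and integers $h$ and $r$, is there a set of at most $r$ vertices that meets every clique with $h$ vertices? This problem is $\Sigma_2^p$-complete [16]; see also [17, Theorem 6]. We use the standard encoding of cliques as bicliques by non-incidence [18], and we pad groups with additional voters as in the coNP-hardness proof of [2].

**Lemma 3.** *SizePJR and SizeEJR are $\Sigma_2^p$-hard.*

*Proof.* We may assume $r\le|U|$. Joining $G$ to $r+1$ new independent vertices and increasing $h$ by one preserves the answer, so we may also assume $h\ge3$. By adding isolated edges, we ensure that $|U|>h$ and $|E|\ge\binom h2$. Put
$$\kappa=\binom h2,\qquad\mu=|E|,\qquad\Lambda=(\mu+1)(|U|-h).$$
Then $3\le\kappa\le\mu\le\Lambda-1$.

Every vertex of $U$ is a candidate. For each $t\in[r+1]$, add the following.

- A set $R_t$ with $\mu+1$ candidates for each vertex, and a set $D_t$ of $\Lambda-1$ candidates.
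- A set $H_t$ of $\Lambda-\kappa$ voters who approve $R_t\cup D_t$.
- An *edge voter* $(t,e)$ for each $e\in E$. She approves the two endpoints of $e$, the candidates of $R_t$ that belong to vertices outside $e$, and a set $F_{t,e}$.

For PJR, $F_{t,e}$ is a subset of $D_t$ of size $\mu$. For EJR, $F_{t,e}$ consists of $\Lambda-1$ new candidates, specific to $(t,e)$. Let $F$ be the union of all sets $D_t$ and $F_{t,e}$. For each $f\in F$, add a voter who approves only $f$. The budget is $|F|+r$.

Suppose that $Z\subseteq U$ has size at most $r$ and meets every $h$-clique. We show that $W=F\cup Z$ satisfies the axiom. Let $S$ be $\ell$-cohesive at quota $1$. If $S$ contains a voter who approves only some $f\in F$, then $\ell=1$ and we are done. Every other voter approves at least $\mu$ members of $W$, so we may assume $\ell>\mu$.

Voters with different indices $t$ share at most two candidates, so all voters of $S$ have the same index $t$. Since $|S|>\mu$, the group contains a voter of $H_t$. She approves $\Lambda-1$ members of $W$, so we may assume $\ell\ge\Lambda$.

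Now $S$ contains at least $\kappa$ edge voters. Say that their edges span $j$ vertices. The common candidates of $S$ lie in $R_t\cup D_t$. There are $(\mu+1)(|U|-j)$ of them in $R_t$ and at most $\mu$ in $D_t$. As there are at least $\Lambda$ in total, $j\le h$. So these edges are exactly the $\kappa$ edges of an $h$-clique. In particular $|S|\le\Lambda$, and therefore $\ell=\Lambda$.

Some vertex $v$ of this clique lies in $Z$, and an edge voter $(t,e)\in S$ approves $v$. For PJR, the group approves the $\Lambda$ members $D_t\cup\{v\}$ of $W$. For EJR, that voter approves the $\Lambda$ members $F_{t,e}\cup\{v\}$ of $W$.

Conversely, let $W$ satisfy the axiom within the budget. Then $F\subseteq W$, so $Z=W\cap U$ has size at most $r$, and $W\cap R_t=\emptyset$ for some $t$. Suppose that some $h$-clique avoids $Z$. Let $S$ consist of $H_t$ and the voters $(t,e)$ for the edges $e$ of that clique. This group has $\Lambda$ voters and $\Lambda$ common candidates in $R_t$. In the PJR construction, the members of $W$ approved within $S$ are just the $\Lambda-1$ candidates of $D_t$. In the EJR construction, each voter of $S$ approves exactly $\Lambda-1$ members of $W$. Either way the axiom fails, a contradiction. ∎

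**Theorem 5.** *Let $\Phi$ be PJR or EJR.*

*(a) All the gap problems in Theorems 1 and 2 are $\Sigma_2^p$-hard.*

*(b) ExistsNec$\Phi$ is $\Sigma_2^p$-complete in all four models, even with one uncertain voter. In the Joint Probability model, it is also $\Sigma_2^p$-complete with two plausible profiles.*

*(c) The threshold version of Max$\Phi$ is $\Sigma_2^p$-complete in the Joint Probability model.*

*Proof.* Every hardness claim follows by combining Lemma 3 with the reductions in Theorems 1 and 2 and Proposition 1.

For membership in (b), guess a committee. Then check, for all plausible profiles, all $\ell\le k$ and all groups, that no violation occurs. Each such triple has polynomial size and can be tested in polynomial time. For (c), also guess a set of listed profiles of total probability at least $\theta$, and quantify only over those. ∎

**Corollary 2.** *For PJR and EJR, the deterministic algorithms excluded by Corollary 1 do not exist even with an NP oracle, unless $\Sigma_2^p=\mathrm{P^{NP}}$.*

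*Proof.* Repeat the proof of Corollary 1 with the instances of Lemma 3. One oracle call checks whether $W\cap C_0$ solves the Size$\Phi$ instance. ∎

## 7 Conclusion

Assuming P ≠ NP, we have determined the best polynomial-time approximation ratio for MaxJR. It is exactly $s$ in the Joint Probability model with $s$ profiles. For fixed $s$ and $p$, it is $s^{(1-o(1))u}$ in the Lottery model and $(1/p)^{(1-o(1))u}$ in the Candidate-Probability model, which includes 3VA. We have also classified the existence and threshold problems for all three axioms.

The same ratios hold for PJR and EJR in the Joint Probability and Lottery models. In the other two models, our guarantee $p^u$ covers PJR only when $k$ divides $n$, and it does not cover EJR. For those cases we have only the randomized guarantee $m^{-k}/2$. Theorem 2 shows that its exponent is asymptotically optimal for unrestricted probabilities, but for 3VA only up to a constant factor. Closing that gap remains open, as does approximation in fixed-parameter time with respect to $k$.
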